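# A short proof of the convergence rate of physics-informed kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doumèche, Bach, Biau, and Boyer (2024) showed that least squares with a Sobolev penalty and a linear PDE penalty is a kernel method, and bounded its risk through the effective dimension of the kernel. We give a short proof of this result. The optimality condition of the estimator is tested against two functions: the error, and the change in the estimator when one observation is resampled. The Cauchy–Schwarz inequality then closes the argument. We need no concentration inequality, bias–variance decomposition, or random matrix. The bound holds for every sample size and design distribution, has no logarithmic factor, and only requires noise of bounded variance. The Sobolev rate and the one-dimensional speed-up follow without computing any eigenvalue.

## 1. Introduction

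**Physics-informed machine learning.** When a quantity of interest nearly solves a known partial differential equation (PDE), one can add the residual of the equation to the training loss. This is the usual form of physics-informed machine learning (PIML), popularized by Raissi et al. (2019). Its statistical benefit was quantified by Doumèche, Bach, Biau, and Boyer (2024), a paper we refer to as DBBB.

**Hybrid modeling.** Let $\Omega\subseteq[-L,L]^d$ be a bounded Lipschitz domain and let $s>d/2$ be an integer. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\Omega\times\mathbb R$ such that

$$Y=f^\star(X)+\varepsilon,\qquad f^\star\in H^s(\Omega),\qquad \mathbb E(\varepsilon\mid X)=0,\qquad \mathbb E(\varepsilon^2\mid X)\le\sigma^2. \tag{1}$$

The prior is that $\mathscr Df^\star$ is small, where $\mathscr D=\sum_{|\alpha|\le s}p_\alpha\partial^\alpha$ has bounded measurable coefficients on $\Omega$. Write $\mathbb T=[-2L,2L]^d$ and let $H=H^s_{\rm per}(\mathbb T)$ be the periodic Sobolev space. Given $\lambda_n>0$ and $\mu_n\ge0$, the estimator $\hat f_n$ minimizes over $H$ the functional

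$$R_n(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\lambda_n\|f\|^2_{H^s(\mathbb T)}+\mu_n\|\mathscr Df\|^2_{L^2(\Omega)}.$$

DBBB identify $\hat f_n$ as a kernel estimator (their Theorem 3.3). Their main result (Theorem 4.3) states that, for $n$ large enough,

$$\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\le C\log^2(n)\Big(\lambda_n\|f^\star\|^2_{H^s(\Omega)}+\mu_n\|\mathscr Df^\star\|^2_{L^2(\Omega)}+\frac{M^2}{n^2\lambda_n}+\frac{\sigma^2\mathscr N(\lambda_n,\mu_n)}n\Big), \tag{2}$$

where $\mathscr N$ is the effective dimension, recalled in Section 4. They assume that:

- the law $\mathbb P_X$ of $X$ has a bounded density;
- the noise satisfies the moment bounds $\mathbb E(|\varepsilon|^\ell\mid X)\le\frac12\ell!\,\sigma^2M^{\ell-2}$;
- $\lambda_n\ge1/n$, the sequences $\lambda_n$, $\mu_n$, $\lambda_n/\mu_n$ tend to zero, and $\mathscr N(\lambda_n,\mu_n)/\lambda_n=o(n)$.

The case $\ell=2$ is the variance bound in (1). The centering of the noise is implicit in their regression model, and they use it to identify the excess risk with the squared $L^2(\mathbb P_X)$ error.

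**Contributions.** We prove (2) assuming only (1) and $\lambda_n\ge1/n$, without the factor $\log^2(n)$ and without the term in $M$. Bounds of this strength can already be obtained from the literature on ridge regression. Our contribution is the proof, which consists of three scalar inequalities and is given in full in Appendix C.1.

To keep the paper self-contained, we also prove the kernel formulation (Section 3), the Sobolev rate (Section 4), and the speed-up for $\mathscr D=\frac d{dx}$ (Section 5). No result of DBBB is used. Apart from Fourier series and textbook Hilbert space theory, we rely only on the Sobolev extension theorem.

## 2. Related works

**Rates for PIML.** DBBB build their kernel from the spectral decomposition of a solution operator. They then apply the high-probability bound of Caponnetto and De Vito (2007), which rests on Bernstein inequalities in Hilbert spaces, and convert it into a bound in expectation. Later work removes the logarithms and weakens the noise assumption. Doumèche et al. (2025) and Doumèche (2026) analyze Fourier-truncated estimators by appealing to Mourtada and Rosasco (2022) and Bach (2024). Gogolashvili (2026) treats more general source conditions, under a sample-size condition and for design densities bounded above and below.

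**Elementary analyses of ridge regression.** The simplest earlier route to (2) that we know, and the work closest to ours, is that of Mourtada and Rosasco (2022). They write the estimator with the inverse of the regularized empirical covariance matrix and split the risk into bias and variance. Each term is treated by adding an observation and using the Sherman–Morrison identity and exchangeability. Jensen's inequality for concave matrix functions then replaces the empirical covariance by its expectation.

We keep their use of exchangeability and dispense with the closed form, the decomposition, the rank-one identities, and matrix convexity. The empirical covariance never appears, so the proof works directly in infinite dimension and under convex constraints. On the other hand, their constants are better than ours and their bias term is finer.

**Stability and smoothing splines.** Our ingredients are classical. Comparing regularized minimizers on samples that differ in one point is the stability method of Bousquet and Elisseeff (2002); see also Zhang (2003) and Shalev-Shwartz and Ben-David (2014, Chapter 13). Agarwal and Gonen (2018) refine it with leverage scores, and Vaškevičius and Zhivotovskiy (2023) with the Sherman–Morrison identity. Measuring the error and the noise with the sum of the population norm and the penalty is standard for splines and kernels (Gu, 2013, Chapter 9; Zhang, 2005). The covariance between a fitted value and its own noise is the covariance penalty of Efron (2004).

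What we have not found elsewhere is the combination. We bound the stability by this covariance, and the covariance by the square root of the risk itself, so that the population effective dimension enters directly.

## 3. The kernel formulation

Functions in $H$ are identified with their continuous representatives. Equip $H$ with the inner product

$$\langle f,g\rangle_H=\lambda_n\sum_{|\alpha|\le s}\int_{\mathbb T}\partial^\alpha f\,\partial^\alpha g+\mu_n\int_\Omega\mathscr Df\,\mathscr Dg,$$

so that $R_n(f)=\frac1n\sum_i(f(X_i)-Y_i)^2+\|f\|_H^2$. The following statement contains Proposition 3.2, Theorem 3.3, and Proposition 3.4 of DBBB. It is proved in Appendix B.

**Theorem 3.1 (Kernel and diagonalization).**

1. *$H$ is a separable Hilbert space. For each $x\in\mathbb T$, there is a unique $K(x,\cdot)\in H$ such that $\langle K(x,\cdot),f\rangle_H=f(x)$ for all $f\in H$. Moreover, for a constant $c_0=c_0(d,s,L)$,*
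$$f(x)^2\le c_0\lambda_n^{-1}\|f\|_H^2. \tag{3}$$

2. *For each finite Borel measure $\nu$ on $\mathbb T$, there is an orthonormal basis $(e_m)$ of $H$ that is orthogonal in $L^2(\nu)$. The nonzero numbers $\tau_m=\int e_m^2\,d\nu$ are the nonzero eigenvalues, with multiplicity, of the operator $g\mapsto\int K(\cdot,y)g(y)\,d\nu(y)$ on $L^2(\nu)$.*

3. *For Lebesgue measure on $\mathbb T$, call this operator $\mathscr O_n$. It has an orthonormal eigenbasis $(v_m)$ of $L^2(\mathbb T)$, with $v_m\in H$ and eigenvalues $a_m>0$. For all $f,g\in H$ and $x,y\in\mathbb T$,*
$$\langle f,g\rangle_H=\langle\mathscr O_n^{-1/2}f,\mathscr O_n^{-1/2}g\rangle_{L^2(\mathbb T)},\qquad K(x,y)=\sum_ma_mv_m(x)v_m(y).$$

Only the first two parts are needed for the rates. From now on, $f^\star$ also denotes the extension of the target to $H$ described in Appendix A. For a constant $c_1=c_1(s,L,\Omega)\ge1$, it satisfies

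$$\|f^\star\|_H^2\le c_1\lambda_n\|f^\star\|^2_{H^s(\Omega)}+\mu_n\|\mathscr Df^\star\|^2_{L^2(\Omega)}. \tag{4}$$

## 4. Convergence rates

### 4.1 The risk bound

Let $L_K$ be the integral operator of $K$ on $L^2(\mathbb P_X)$, and let $(e_m,\tau_m)$ be given by Theorem 3.1 for $\nu=\mathbb P_X$. The effective dimension is

$$\mathscr N=\mathscr N(\lambda_n,\mu_n)=\operatorname{tr}\big(L_K(\mathrm{Id}+L_K)^{-1}\big)=\sum_m\frac{\tau_m}{1+\tau_m}.$$

**Theorem 4.1 (Risk bound).** *Assume (1). Let $n\ge1$, $\lambda_n>0$, $\mu_n\ge0$, and $\rho=c_0/(n\lambda_n)$. Then*

$$\mathbb E\Big[\|\hat f_n-f^\star\|^2_{L^2(\mathbb P_X)}+\|\hat f_n-f^\star\|_H^2\Big]\le2(1+2\rho)^2\|f^\star\|_H^2+4(1+2\rho)^4\,\frac{\sigma^2\mathscr N}n. \tag{5}$$

*In particular, if $\lambda_n\ge1/n$, then, with $C=4c_1(1+2c_0)^4$,*

$$\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\le C\Big(\lambda_n\|f^\star\|^2_{H^s(\Omega)}+\mu_n\|\mathscr Df^\star\|^2_{L^2(\Omega)}+\frac{\sigma^2\mathscr N(\lambda_n,\mu_n)}n\Big). \tag{6}$$

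Since $\log n\ge1$ for $n\ge3$, inequality (6) implies (2).

The proof, in Appendix C.1, is organized around the number $\Gamma=\mathbb E[\varepsilon_1(\hat f_n-f^\star)(X_1)]$, which measures how much noise is fitted. A first test of the optimality condition bounds the error at a training point in terms of $\Gamma$ and $\|f^\star\|_H^2$. A second test transfers this bound to a fresh point. Finally, $\Gamma^2$ is at most $\sigma^2\mathscr N/n$ times the left-hand side of (5), and it remains to solve a quadratic inequality.

### 4.2 Bounding the effective dimension

To apply (6), it is enough to find a few linear conditions that force a function to be uniformly small. The next lemma is a version of the familiar bound by a rank plus a remainder (see, e.g., Kharel et al., 2026). Doumèche (2026) also uses approximation arguments to bound $\mathscr N$.

**Lemma 4.2 (Codimension bound).** *Let $V\subseteq H$ be a closed subspace of codimension at most $q$. Suppose that $f(x)^2\le\eta\|f\|_H^2$ for all $f\in V$ and $x\in\Omega$. Then $\mathscr N\le q+\eta$.*

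Taking for $V$ the functions without low frequencies recovers Proposition 4.4 of DBBB.

**Proposition 4.3 (Sobolev rate).** *If $\lambda_n\le1$, then $\mathscr N\le(4^d+c_0)\lambda_n^{-d/(2s)}$. Hence, under (1), the choice $\lambda_n=n^{-2s/(2s+d)}$ and $0\le\mu_n\le\lambda_n$ gives*

$$\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X=O\big(n^{-2s/(2s+d)}\big).$$

*The choice of DBBB, $\lambda_n=n^{-2s/(2s+d)}\sqrt{\log n}$ and $\mu_n=\lambda_n\sqrt{\log n}$, gives $O(n^{-2s/(2s+d)}\log n)$.*

## 5. Application: the speed-up in dimension one

Let $d=s=1$, $\Omega=[-L,L]$, and $\mathscr D=\frac d{dx}$. DBBB treat this case by solving an eigenvalue problem with matching conditions at $\pm L$. We instead apply Lemma 4.2 to the functions that vanish on a grid.

**Theorem 5.1 (One-dimensional speed-up).** *In this setting, $\mathscr N\le1+2\sqrt{L/(\lambda_n+\mu_n)}$. Assume (1), let $n\ge3$, and put $\delta=\|\mathscr Df^\star\|_{L^2(\Omega)}$. Choose $\lambda_n=n^{-1}\log n$, with $\mu_n=n^{-2/3}/\delta$ if $\delta>0$ and $\mu_n=1/\log n$ if $\delta=0$. Then*

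$$\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\le C\,\frac{\|f^\star\|^2_{H^1(\Omega)}\log n+\sigma^2}n+C\begin{cases}\big(\delta+2\sigma^2\sqrt{L\delta}\big)\,n^{-2/3}&\text{if }\delta>0,\\[2pt] 2\sigma^2\sqrt{L\log n}\;n^{-1}&\text{if }\delta=0.\end{cases}$$

For a fixed target, $2\sigma^2\sqrt{L\delta}\le\delta\log^3n$ once $n$ is large. The risk is therefore

$$\delta\,O(n^{-2/3}\log^3n)+\big(\|f^\star\|^2_{H^1(\Omega)}+\sigma^2\big)\,O(n^{-1}\log^3n),$$

which gives Theorem 5.3 of DBBB, with the same tuning.

## 6. Conclusion

The convergence rates of DBBB follow from the Riesz representation theorem, one diagonalization, and two uses of the optimality condition. Their description of the eigenfunctions and their explicit one-dimensional kernel are not needed for the rates, and we have not revisited them.

The argument never solves for $\hat f_n$, so it also covers estimators that are nonlinear in the responses, such as those with a positivity constraint (Remark C.1). Its main limitation is that it bounds expectations only, and does not give exponential deviation inequalities.

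## Appendix A. Two facts on Sobolev spaces

We use unnormalized Lebesgue measure. Normalizing it only changes constants.

**Embedding.** Write $f\in H$ as $f(x)=\sum_{k\in\mathbb Z^d}z_ke^{i\pi\langle k,x\rangle/(2L)}$. By Parseval's identity, $\|f\|^2_{H^s(\mathbb T)}$ is equivalent to $\sum_k(1+\|k\|_\infty)^{2s}|z_k|^2$. Let $R\ge0$ be an integer and suppose that $z_k=0$ whenever $\|k\|_\infty<R$. Since $2s>d$, the Cauchy–Schwarz inequality gives

$$\sup_{\mathbb T}f^2\le\Big(\sum_{\|k\|_\infty\ge R}(1+\|k\|_\infty)^{-2s}\Big)\sum_k(1+\|k\|_\infty)^{2s}|z_k|^2\le c_0(1+R)^{d-2s}\|f\|^2_{H^s(\mathbb T)}, \tag{7}$$

where $c_0$ depends only on $d,s,L$. For $R=0$ there is no condition on $f$. The same estimate shows that the Fourier series converges uniformly, so $f$ has a continuous representative.

**Extension.** For a bounded Lipschitz domain, there is a bounded linear extension operator $H^s(\Omega)\to H^s(\mathbb R^d)$ (Stein, 1970, Chapter VI, Theorem 5). Apply it to $f^\star$, and multiply by a fixed smooth function that equals $1$ on $[-L,L]^d$ and has compact support in $(-2L,2L)^d$. The result lies in $H$, agrees with $f^\star$ on $\Omega$, and has squared $H^s(\mathbb T)$ norm at most $c_1\|f^\star\|^2_{H^s(\Omega)}$. This proves (4).

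## Appendix B. Proof of Theorem 3.1

The arguments are the standard ones for reproducing kernels (Aronszajn, 1950; Steinwart and Christmann, 2008, Chapter 4).

**Part 1.** The operator $\mathscr D:H^s(\mathbb T)\to L^2(\Omega)$ is bounded and $\lambda_n>0$, so $\|\cdot\|_H$ is equivalent to the Sobolev norm. Thus $H$ is a separable Hilbert space. Inequality (7) with $R=0$ gives (3), and the Riesz theorem gives $K(x,\cdot)$, with $K(x,x)\le c_0/\lambda_n$. By Parseval's identity, every orthonormal basis $(e_m)$ of $H$ satisfies

$$K(x,y)=\langle K(x,\cdot),K(y,\cdot)\rangle_H=\sum_me_m(x)e_m(y). \tag{8}$$

**Part 2.** Let $J:H\to L^2(\nu)$ send a function to its class. By (8), $\sum_m\|Je_m\|^2=\int K(x,x)\,d\nu(x)<\infty$, so $J$ is Hilbert–Schmidt, hence compact. By the spectral theorem, we may choose the basis so that $J^*Je_m=\tau_me_m$. Then $\int e_me_\ell\,d\nu=\tau_m\mathbf 1_{m=\ell}$. Moreover,

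$$(J^*g)(x)=\langle J^*g,K(x,\cdot)\rangle_H=\int K(x,y)g(y)\,d\nu(y).$$

The integral operator is therefore $JJ^*$, which has the same nonzero eigenvalues as $J^*J$, with multiplicity.

**Part 3.** Let $\nu$ be Lebesgue measure. Then $\langle\mathscr O_ng,\phi\rangle_H=\int_{\mathbb T}g\phi$ for all $\phi\in H$, so $\mathscr O_n$ is the operator defined by DBBB. Since $J$ is injective, $a_m:=\tau_m>0$. The functions $v_m=a_m^{-1/2}e_m$ are orthonormal in $L^2(\mathbb T)$ and satisfy $\mathscr O_nv_m=a_mv_m$. They form a basis because $H$ is dense in $L^2(\mathbb T)$. For $f\in H$,

$$\mathscr O_n^{-1/2}f=\sum_ma_m^{-1/2}\langle f,v_m\rangle_{L^2(\mathbb T)}v_m=\sum_m\langle f,e_m\rangle_H\,v_m.$$

Hence $\mathscr O_n^{-1/2}$ is an isometry from $H$ onto $L^2(\mathbb T)$. The expansion of $K$ is (8). ∎

## Appendix C. From the optimality condition to convergence rates

### C.1 Proof of Theorem 4.1

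The functional $R_n$ is continuous and strongly convex on $H$, so it has a unique minimizer. This minimizer is measurable, being a limit of approximate minimizers chosen in a countable dense set. All expectations below are finite, by (3) and the bound $\|\hat f_n\|_H^2\le R_n(f^\star)=\frac1n\sum_i\varepsilon_i^2+\|f^\star\|_H^2$.

Let $u=\hat f_n-f^\star$. The derivative of $R_n$ vanishes at $\hat f_n$, that is,

$$\langle f^\star+u,\phi\rangle_H=\frac1n\sum_{i=1}^n\big(\varepsilon_i-u(X_i)\big)\phi(X_i)\qquad\text{for all }\phi\in H. \tag{9}$$

Let $\tilde u$ be the error obtained when $(X_1,Y_1)$ is replaced by a copy $(X_0,Y_0)$ independent of the sample. Set

$$A=u(X_1),\qquad B=\tilde u(X_1),\qquad\Gamma=\mathbb E[\varepsilon_1A].$$

The function $\tilde u$ has the law of $u$ and is independent of $(X_1,\varepsilon_1)$. Therefore $\mathbb E[\varepsilon_1B]=0$ and $\mathbb EB^2=\mathbb E\|u\|^2_{L^2(\mathbb P_X)}$. The left-hand side of (5) is thus $Q=\mathbb EB^2+\mathbb E\|u\|_H^2$.

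**Step 1: Testing against the error.** Take $\phi=u$ in (9). The left-hand side is at least $\frac12\|u\|_H^2-\frac12\|f^\star\|_H^2$. By symmetry of the sample, the right-hand side has expectation $\Gamma-\mathbb EA^2$. Hence

$$2\,\mathbb EA^2+\mathbb E\|u\|_H^2\le S,\qquad\text{where }S=\|f^\star\|_H^2+2\Gamma. \tag{10}$$

**Step 2: Testing against the effect of resampling.** Take $\phi=w:=u-\tilde u$ in (9) and in its analogue for $\tilde u$, and subtract:

$$n\|w\|_H^2=\big(\varepsilon_1-u(X_1)\big)w(X_1)+\big(\varepsilon_0-\tilde u(X_0)\big)\big(-w(X_0)\big)-\sum_{i=2}^nw(X_i)^2.$$

Swapping observations $0$ and $1$ exchanges $u$ and $\tilde u$, so the first two terms have the same expectation. The last term is nonpositive. Since $w(X_1)=A-B$, inequality (3) gives

$$\mathbb E(A-B)^2\le\rho\,n\,\mathbb E\|w\|_H^2\le2\rho\,\mathbb E[(\varepsilon_1-A)(A-B)]=2\rho\Gamma-2\rho\,\mathbb E[A(A-B)].$$

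Using $-2\rho A(A-B)\le\frac12(A-B)^2+2\rho^2A^2$, we obtain

$$\mathbb E(A-B)^2\le4\rho\Gamma+4\rho^2\,\mathbb EA^2\le(2\rho+2\rho^2)S, \tag{11}$$

because $2\Gamma\le S$ and, by (10), $2\,\mathbb EA^2\le S$.

**Step 3: The fitted noise.** Use the basis $(e_m)$ associated with $\nu=\mathbb P_X$. Write $u=\sum_mu_me_m$, so that $Q=\mathbb E\sum_m(1+\tau_m)u_m^2$. By (3), the expansion of $u$ also converges pointwise. Let $\xi_m=\frac1n\sum_{i=1}^n\varepsilon_ie_m(X_i)$. Its summands are independent and centered, so $\mathbb E\xi_m^2\le\sigma^2\tau_m/n$. By symmetry and the Cauchy–Schwarz inequality,

$$\Gamma=\mathbb E\,\frac1n\sum_{i=1}^n\varepsilon_iu(X_i)=\mathbb E\sum_m\xi_mu_m\le\Big(\sum_m\frac{\mathbb E\xi_m^2}{1+\tau_m}\Big)^{1/2}Q^{1/2}\le\Big(\frac{\sigma^2\mathscr N}n\,Q\Big)^{1/2}. \tag{12}$$

**Step 4: Conclusion.** Let $c=(1+2\rho)^2$. Since $B^2\le2A^2+2(A-B)^2$, inequalities (10) and (11) give $Q\le(1+4\rho+4\rho^2)S=cS$. By (12),

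$$Q\le c\|f^\star\|_H^2+2c\Big(\frac{\sigma^2\mathscr N}n\,Q\Big)^{1/2}\le c\|f^\star\|_H^2+2c^2\frac{\sigma^2\mathscr N}n+\frac Q2.$$

This proves (5). If $\lambda_n\ge1/n$, then $\rho\le c_0$, and (6) follows from (4). ∎

**Remark C.1 (Convex constraints).** Theorem 4.1 remains true, with the same constants, when $R_n$ is minimized over a fixed closed convex set $\mathcal C\subseteq H$ containing $f^\star$. In that case, (9) holds with "$\le$" for $\phi=\hat f_n-g$, where $g\in\mathcal C$. Step 1 takes $g=f^\star$. Step 2 adds the inequalities for the two estimators, each with the other as $g$. Steps 3 and 4 are unchanged. Examples are the constraints $f\ge0$ on $\Omega$ and $f=h$ on $\partial\Omega$.

### C.2 Proof of Lemma 4.2

Equip $H$ with the equivalent Hilbert norm given by $\|f\|_+^2=\|f\|_H^2+\|f\|^2_{L^2(\mathbb P_X)}$. For an orthonormal basis $(g_j)$ of $(H,\|\cdot\|_+)$, the sum $\sum_j\int g_j^2\,d\mathbb P_X$ is the squared Hilbert–Schmidt norm of the map $(H,\|\cdot\|_+)\to L^2(\mathbb P_X)$. It does not depend on the basis, and the choice $g_j=e_j/\sqrt{1+\tau_j}$ shows that it equals $\mathscr N$.

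Now take the union of an orthonormal basis of $V$ and one of its orthogonal complement, both for $\|\cdot\|_+$. The complement has at most $q$ basis vectors, each contributing at most $1$.

For finitely many basis vectors $g_1,\dots,g_p$ of $V$ and $x\in\Omega$, let $t=\sum_{j\le p}g_j(x)^2$ and $f=\sum_{j\le p}g_j(x)g_j\in V$. Then $t^2=f(x)^2\le\eta\|f\|_+^2=\eta t$, so $t\le\eta$. Integrating in $x$ and letting $p$ grow shows that $V$ contributes at most $\eta$. ∎

### C.3 Proof of Proposition 4.3

Let $R=\lceil\lambda_n^{-1/(2s)}\rceil\le2\lambda_n^{-1/(2s)}$. Let $V$ consist of the $f\in H$ whose Fourier coefficients vanish for $\|k\|_\infty<R$. Its codimension is $(2R-1)^d\le4^d\lambda_n^{-d/(2s)}$. By (7), Lemma 4.2 applies with

$$\eta=c_0R^{d-2s}\lambda_n^{-1}\le c_0\lambda_n^{-d/(2s)}.$$

This proves the bound on $\mathscr N$. Both choices of $\lambda_n$ lie in $[1/n,1]$ for large $n$, and the rates follow by substitution in (6). ∎

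## Appendix D. Proof of Theorem 5.1

Divide $[-L,L]$ into $q$ equal intervals, and let $V$ consist of the $f\in H$ that vanish at their midpoints. This is a closed subspace of codimension at most $q$. Every $x\in\Omega$ is within $L/q$ of a midpoint. For $f\in V$, the Cauchy–Schwarz inequality therefore gives

$$f(x)^2\le\frac Lq\int_\Omega|f'|^2\le\frac{L}{q(\lambda_n+\mu_n)}\|f\|_H^2.$$

Set $t=\sqrt{L/(\lambda_n+\mu_n)}$ and $q=\lceil t\rceil$. Lemma 4.2 yields $\mathscr N\le q+t^2/q\le1+2t$.

Since $n\ge3$, we have $\lambda_n\ge1/n$, so (6) applies. If $\delta>0$, then $\mu_n\delta^2=\delta n^{-2/3}$ and $t\le\sqrt{L\delta}\,n^{1/3}$. If $\delta=0$, then $\mu_n\delta^2=0$ and $t\le\sqrt{L\log n}$. Substituting these bounds in (6) completes the proof. ∎
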